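# CORRECTING FORECASTS WHEN ERROR SCALES WITH THE WHOLE TARGET: EXACT RISK, NONLINEAR QUERIES, AND QUERY ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An expert asked to correct a forecast sees only part of what the forecast gets wrong. The unseen part acts as noise and degrades the correction. Earlier work determined the best accuracy when response error scales with the visible part of the target, and left open the case in which it scales with the whole target. We solve that case for independent additive signals with unknown overlap. For linear targets and arbitrary decoders, we find the exact minimax risk at every query budget. Recovery is possible exactly when the experts' squared relative errors sum to less than one, and equal precisions give a weighted Fibonacci recurrence. We then prove a lower bound that allows every measurable function of the outcome and earlier reports as a target. With $n$ equally precise experts, such targets save fewer than $n$ queries at any accuracy. With unequal precisions, they improve the convergence exponent by at most a factor of two. Finally, for two experts and linear targets, the optimal share of queries is a devil's staircase as a function of precision.

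## 1 INTRODUCTION

Suppose two laboratories predict a crop yield, one from soil samples and the other from satellite images. They take turns fitting what the current forecast misses. When the soil laboratory fits this residual, everything that only the images explain is noise in its regression. Its correction therefore contains an error, and that error is noise for the image laboratory in the next round. Each laboratory's accuracy depends on how accurate the other already is.

Frongillo et al. (2025) showed that exact residual queries recover an additive outcome in one pass, avoiding the limits on aggregating ordinary forecasts (Neyman & Roughgarden, 2022). Anonymous (2026) allowed imperfect answers. Their Theorem 6 gives the minimax risk when each error is bounded by a fraction of the *predictable part* of its target. In that model, any fractions below one permit recovery.

A fitted correction does not obey such a bound. Gaussian least squares with $d$ features and $N>d+1$ examples has expected error energy $d/(N-d-1)$ times the energy of the *unpredictable* part. This motivates a tolerance proportional to the whole target. Anonymous (2026, Appendix J.5) show that their sweep guarantee fails under this tolerance, and leave its minimax value undetermined. Their lower bounds also concern only linear targets. We ask: *how accurate can correction be when error scales with the whole target, and can nonlinear questions do better?*

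Write $\rho_i$ for the squared relative error of expert $i$. There are three contributions.

1. **The exact risk and a collective threshold.** For linear targets, the minimax risk is the value of an explicit finite game, and residual queries attain it. If $\sum_i\rho_i\ge1$, no number of queries improves on predicting zero, even with nonlinear targets. For equal precisions we solve the game.

2. **A lower bound for every measurable target.** When $\sum_i\rho_i<1$, every $L$-query protocol has risk at least $e^{-\Gamma L}$, for an explicit $\Gamma$. This exponent is exact for equal precisions. If their common value is at least $2/(n(n+1))$, nonlinear targets give no improvement at any budget.

3. **Query order under unequal precisions.** A fixed residual schedule attains the exponent $k\Gamma/(k+1)$ when each precision is shared by at least $k$ experts, and hence always attains $\Gamma/2$. For two experts and linear targets, the optimal query share varies continuously with precision but locks onto rational values on intervals.

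Several ingredients have precedents. We use the surviving-error identity of Anonymous (2026) and extend their device of hiding Gaussian increments. The nonlinear extension uses the Hermite calculation behind Gaussian maximal correlation (see Dembo et al., 2001). The entropy argument combines the I-MMSE identity (Guo et al., 2005) with a conditional entropy power inequality, a tool also used for the Gaussian CEO problem (Oohama, 1998). Our added step is Lemma 7, which converts an arbitrary query into an admissible response with a controlled information cost.

Rounding ideal periods to a schedule is familiar from maintenance problems (Bar-Noy et al., 2002). Balanced extremal products and staircases for triangular matrix pairs of our type are due to Bousch & Mairesse (2002); see also Kozyakin (2005). Our two-expert theorem carries that phenomenon into forecast aggregation. Recent results on reconstruction from noisy linear queries (Filmus et al., 2026) and on agents who observe earlier predictions (Bateni et al., 2026) concern different observation models.

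## 2 INFORMATION AND FULL-TARGET PRECISION

We use the signal model of Anonymous (2026). The outcome $Y=\sum_\ell X_\ell$ is a finite sum of independent centered signals, with $\mathbb EY^2=1$. Each signal is observed by a nonempty subset of the $n$ experts. Let $\mathcal F_i$ be the information of expert $i$, and put $P_i=\mathbb E[\,\cdot\mid\mathcal F_i]$. Independence makes these projections commute on $L^2$. Norms of random variables are $L^2$ norms.

**Queries.** An independent public seed fixes at most $L$ expert indices $i_1,i_2,\dots$, with repetition allowed. It also fixes measurable target functions and a measurable decoder of the reports. The reports satisfy

$$
H_t=\varphi_t(Y,R_1,\dots,R_{t-1}),\qquad R_t=P_{i_t}H_t+e_t,
$$

$$
P_{i_t}e_t=e_t,\qquad \|e_t\|^2\le\rho_{i_t}\|H_t\|^2. \tag{1}
$$

Targets must be square-integrable. A target is *linear* if $H_t=a_tY+\sum_{s<t}b_{ts}R_s$. *Residual queries* use $H_t=Y-\sum_{s<t}R_s$ and output the sum of the reports.

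**Risk.** The protocol knows the precisions $\rho_i>0$, but neither the prior nor the ownership sets. An adversary chooses these before the seed is drawn. It then chooses errors satisfying (1) for each seed. Let $\mathcal R_L^{\rm lin}$ and $\mathcal R_L^{\rm all}$ be the minimax mean squared errors with linear and arbitrary targets. Thus $\mathcal R_L^{\rm all}\le\mathcal R_L^{\rm lin}\le1$. Put

$$
\mathcal E=\sum_i\rho_i,\qquad \rho_*=\min_i\rho_i .
$$

**Energy maps.** For $x\in\mathbb R^n_+$, write $|x|=\sum_jx_j$. Let $M_i$ be the nonnegative linear map that replaces $x_i$ by $\rho_i|x|$ and keeps the other entries. For a word $w=i_1\cdots i_k$, let $M_w=M_{i_k}\cdots M_{i_1}$. Let $\mathcal W_L$ be the set of words of length at most $L$, including the empty word.

## 3 THE EXACT RISK AND THE RECOVERY THRESHOLD

The energy maps bound what residual queries leave unexplained. They also describe what an adversary can keep hidden.

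**Lemma 1 (Residual energy).** *Assign each signal to one of its owners, and let $x_i$ be the total variance assigned to expert $i$. Residual queries in the order $w$ have risk at most $|M_wx|$.*

*Proof.* Put $C_t=I-P_{i_t}$. The residual after $t$ queries is

$$
r_t=C_t\cdots C_1Y-\sum_{s\le t}C_t\cdots C_{s+1}e_s .
$$

The term containing $e_s$ lies in the range of $P_{i_s}$. That projection annihilates the $Y$ term and all earlier error terms, so the terms are orthogonal. The $e_s$ term vanishes once expert $i_s$ is queried again. If $t_i$ denotes the latest query to expert $i$, then

$$
\|r_t\|^2\le\sum_{i\text{ not yet queried}}x_i+\sum_{i\text{ queried}}\rho_i\|r_{t_i-1}\|^2 .
$$

The totals $|M_{i_t}\cdots M_{i_1}x|$ satisfy this recursion with equality. Induction completes the proof. □

**A Gaussian adversary.** Fix a probability vector $x^0$ and independent standard Brownian motions $W_1,\dots,W_n$. Expert $i$ privately owns the increments of $W_i$ over a finite grid of $[0,x_i^0]$. Then $Y=\sum_iW_i(x_i^0)$.

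A *state* is a vector $x\le x^0$ of grid points. Let $\mathcal G_i$ be generated by expert $i$'s increments above $x_i$, and put $\mathcal G=\bigvee_i\mathcal G_i$. The adversary keeps every report $\mathcal G$-measurable. The hidden sum $W=\sum_iW_i(x_i)$ is independent of $\mathcal G$, so every decoder has risk at least $|x|$. Lowering an entry of $x$ only enlarges $\mathcal G$ and is always permitted.

**Lemma 2 (Hiding one query).** *Suppose expert $i$ receives target $H$ in state $x\ne0$. Lower $x_i$ to $x_i'=\min\{x_i,\rho_i|x|\}$, assumed to be a grid point, and let $\mathcal G_i'$ be the enlarged field. The report $R=\mathbb E[H\mid\mathcal G_i']$ satisfies (1) if $H$ is linear. It satisfies (1) for every target if*

$$
2x_i-x_i'\le|x|. \tag{2}
$$

*Proof.* Expand $H=\sum_{k\ge0}c_kh_k(W/\sqrt{|x|})$ in orthonormal Hermite polynomials, with $\mathcal G$-measurable coefficients. Then $\|H\|^2=\sum_k\|c_k\|^2$. If an independent summand of $W$ carries a fraction $a$ of its variance, conditioning on it sends the $k$th polynomial to $a^{k/2}$ times the corresponding polynomial of that summand.

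Put $a=x_i/|x|$ and $b=(x_i-x_i')/|x|$. Since $\mathcal G_i'\subseteq\mathcal F_i$, the report is local and

$$
\|R-P_iH\|^2=\|P_iH\|^2-\|R\|^2
=\sum_{k\ge1}\|\mathbb E[c_k\mid\mathcal G_i]\|^2(a^k-b^k).
$$

A linear target contributes only at $k=1$, and $a-b\le\rho_i$. Condition (2) says that $a+b\le1$. It gives $a^k-b^k\le(a-b)(a+b)^{k-1}\le\rho_i$ for every $k\ge1$. □

**Theorem 3 (Exact risk at every budget).** *For all positive precisions and all $L\ge0$,*

$$
\mathcal R_L^{\rm lin}=\max_{x\ge0,\ |x|=1}\ \min_{w\in\mathcal W_L}|M_wx|. \tag{3}
$$

*Residual queries in a randomized order attain this value. If $\mathcal E\ge1$, then $\mathcal R_L^{\rm all}=1$ for every $L$.*

*Proof.* The payoff $|M_wx|$ is linear in $x$. By the finite minimax theorem, some distribution on $\mathcal W_L$ has expected payoff at most the right side of (3) for every $x$. Lemma 1 gives the upper bound.

For the lower bound, start the Gaussian adversary at a maximizer $x^0$. Include in grid $i$ every value $(M_wx^0)_i\le x_i^0$ with $w\in\mathcal W_L$. This prior does not depend on the seed. Each use of Lemma 2 either applies $M_i$ or leaves the state unchanged. The final state is therefore $M_wx^0$ for some $w\in\mathcal W_L$.

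If $\mathcal E\ge1$, start instead at $x_i^0=\rho_i/\mathcal E$. Then $x_i'=x_i$ and (2) holds at every query, so nothing is revealed. □

### 3.1 EQUAL PRECISIONS

**Theorem 4 (A weighted Fibonacci law).** *Suppose $\rho_i=\rho<1/n$ for all $i$. Define*

$$
v_t=\frac{(n-t)_+}{n}+\rho\sum_{j=1}^{\min\{t,n\}}v_{t-j},\qquad t\ge0. \tag{4}
$$

*Then $\mathcal R_L^{\rm lin}=v_L$. Cyclic residual queries from a uniformly random first expert attain this value. If $\rho\ge2/(n(n+1))$, then also $\mathcal R_L^{\rm all}=v_L$ for every $L$.*

*Proof.* Averaging over the first expert replaces $x$ in Lemma 1 by the uniform vector. After $t$ cyclic queries, its entries form a multiset $\pi_t$. This consists of $(n-t)_+$ copies of $1/n$ and the values $\rho v_{t-j}$ for $1\le j\le\min\{t,n\}$. Its total is $v_t$, proving the upper bound.

The difference $v_{t+1}-v_t$ equals $\rho v_t-1/n$ for $t<n$, and $\rho(v_t-v_{t-n})$ afterwards. By induction, $v_t$ decreases. Thus $\pi_{t+1}$ arises from $\pi_t$ by replacing its largest entry $\ell_t$ with $\rho v_t$, which is at most every entry of $\pi_t$.

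Start the adversary at the uniform vector, with all entries of $\pi_0,\dots,\pi_L$ in each grid. It can keep its state equal to a permutation of $\pi_t$, whichever experts are queried. When expert $i$ is queried, it applies Lemma 2. If another expert holds the largest entry, it also lowers that entry to the old value of $x_i$. This proves the linear lower bound.

For arbitrary targets, we verify (2). Since $v_{t+1}=(1+\rho)v_t-\ell_t$, the following conditions are equivalent:

$$
2\ell_t-\rho v_t\le v_t,\qquad \ell_t\le v_{t+1},\qquad v_{t+1}\ge\tfrac{1+\rho}{2}v_t .
$$

For $t<n$, the middle condition holds because

$$
v_{t+1}\ge v_n\ge\rho\sum_{j=0}^{n-1}\frac{n-j}{n}=\frac{\rho(n+1)}2\ge\frac1n=\ell_t .
$$

For $t\ge n$, the last condition follows by summing its previous $n$ instances and using (4). □

**A calculation at $\rho=1/4$.** With two experts, the risks at budgets $0,1,2,3$ are $1,\ 3/4,\ 7/16,\ 19/64$. With four experts, the risk is one at every budget. If the same tolerance applied only to the predictable part, $K$ sweeps would give risk $4^{-K}$ for any number of experts (Anonymous, 2026, Corollary 7).

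### 3.2 UNEQUAL PRECISIONS NEAR THE THRESHOLD

For $\mathcal E<1$, let $\mathcal K=\{x\ge0:x_j\ge\rho_j|x|\text{ for all }j\}$. On this cone, $M_i$ does not increase the total, so it maps the cone into itself. If $x\in\mathcal K$ has total one, every probability vector is at most $x/\rho_*$ coordinatewise. Hence

$$
\min_{w\in\mathcal W_L}|M_wx|\ \le\ \mathcal R_L^{\rm lin}\ \le\ \rho_*^{-1}\min_{w\in\mathcal W_L}|M_wx|. \tag{5}
$$

**Corollary 5 (Equal exponents near the threshold).** *If $(1+\max_i\rho_i)/2\le\mathcal E<1$, then $\mathcal R_L^{\rm all}\ge\rho_*\mathcal R_L^{\rm lin}$ for every $L$.*

*Proof.* Start the adversary in $\mathcal K$. Every later state has $x_i\le(1-\mathcal E+\rho_i)|x|$ and $x_i'=\rho_i|x|$. The hypothesis implies (2), and (5) gives the claim. □

## 4 A LOWER BOUND FOR NONLINEAR QUERIES

Condition (2) can fail when one expert holds most of the hidden variance. A rapidly oscillating target can then depend strongly on a small hidden increment. To cover all precisions, we use an adversary that adapts its disclosure to the function requested.

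Assume $\mathcal E<1$. Define

$$
f_i(s)=-\log(1+\rho_i-\rho_ie^s),\qquad 0\le s<\log(1+1/\rho_i),
$$

$$
\frac1\Gamma=\min\Big\{\sum_i\frac1{s_i}\ :\ s_i>0,\quad \sum_i\frac{f_i(s_i)}{s_i}\le1\Big\}. \tag{6}
$$

Each $f_i$ is strictly convex, and $f_i(s)/s$ increases from $\rho_i$ to infinity. The minimum is therefore attained with the constraint tight. Fix a minimizer $(s_i)$ and put $\mu_i=f_i'(s_i)$. The Lagrange condition says that $\mu_is_i-f_i(s_i)$ has a common value $\kappa>0$. Convexity gives the first relation below. Dividing the Lagrange condition by $s_i$ and summing gives the second:

$$
f_i(s)\ge\mu_is-\kappa,\qquad \sum_i\mu_i-1=\frac\kappa\Gamma. \tag{7}
$$

**Theorem 6 (A limit for all measurable targets).** *If $\mathcal E<1$, then $\mathcal R_L^{\rm all}\ge e^{-\Gamma L}$ for every $L$. The bound holds on one Gaussian prior with private signals, even if the protocol knows that prior.*

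**Information inequalities.** Let $\psi\in L^2$, let $S$ be side information, and let $\xi\sim N(0,1)$ be independent of both. Let $m(r)$ be the minimum mean squared error of $\psi$ given $S$ and $\sqrt r\,\psi+\xi$. The function $m$ is continuous on $[0,\infty)$ (Guo et al., 2011), and

$$
2I(\psi;\sqrt T\psi+\xi\mid S)=\int_0^Tm(r)\,dr \tag{8}
$$

(Guo et al., 2005). These conditional forms follow by averaging over $S$.

An observation at level $r+h$ is equivalent to two observations at levels $r$ and $h$ with independent noises. Correcting the first estimate linearly with the second observation gives

$$
m(r+h)\le\frac{m(r)}{1+hm(r)}. \tag{9}
$$

Finally, for independent finite-variance variables $U_i$ with densities and a probability vector $x$, differential entropy satisfies

$$
h\Big(\sum_i\sqrt{x_i}\,U_i\Big)\ge\sum_ix_ih(U_i). \tag{10}
$$

This is the form of the entropy power inequality due to Lieb (1978).

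**The hard prior.** Set $x_i=\mu_i/\sum_j\mu_j$. Give expert $i$ privately $L+1$ independent $N(0,x_i/(L+1))$ signals. After rotation and scaling, it observes independent standard Gaussians $U_i,\xi_{i1},\dots,\xi_{iL}$, and $Y=\sum_i\sqrt{x_i}\,U_i$.

At each query, the adversary creates one observation from the queried expert's information. In this section, $\mathcal G_i\subseteq\mathcal F_i$ is generated by the observations created for expert $i$, and $\mathcal G=\bigvee_i\mathcal G_i$. All reports will be $\mathcal G$-measurable. The experts' information remains independent conditional on $\mathcal G$.

**Lemma 7 (The information cost of a response).** *For any target sent to expert $i$, there are an $\mathcal F_i$-measurable observation $O$ and an admissible report measurable with respect to $(\mathcal G_i,O)$ such that*

$$
2I(Y;O\mid\mathcal G)\ \ge\ f_i\big(2I(U_i;O\mid\mathcal G)\big). \tag{11}
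$$

*Both informations are finite. The construction uses one new variable $\xi_{ij}$.*

*Proof.* A zero target can be answered by zero, with $O$ pure noise. Otherwise, rescale so that $\|H\|=1$. Put

$$
\psi=P_iH,\qquad b=\|H-\psi\|^2=1-\|\psi\|^2 .
$$

Independence across experts makes $\psi$ a function of $U_i$ and $\mathcal G_i$. Using a new noise variable $\xi$, define

$$
O_r=\sqrt r\,\psi+\xi,\qquad \widehat\psi_r=\mathbb E[\psi\mid\mathcal G_i,O_r],\qquad m(r)=\|\psi-\widehat\psi_r\|^2 .
$$

Conditioning on all of $\mathcal G$ gives the same estimate.

If $m(0)\le\rho_i$, take $O=O_0$ and report $\widehat\psi_0$. Both sides of (11) are zero. Otherwise, (9) and continuity give a finite $T$ with $m(T)=\rho_i$. Take $O=O_T$ and report $\widehat\psi_T$. This report satisfies (1).

Put $\sigma(r)=\int_r^Tm$. By (8), $s:=2I(U_i;O\mid\mathcal G)=\sigma(0)$. Taking logarithms in (9) and summing over increasingly fine partitions of $[r,T]$ gives

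$$
m(r)\ge\rho_ie^{\sigma(r)}. \tag{12}
$$

In particular, $b\le1-m(0)\le1-\rho_ie^s$.

Next we measure how much knowing $Y$ helps to estimate $\psi$. The variable $H-\widehat\psi_r$ is determined by $(Y,\mathcal G,O_r)$. Since $H-\psi$ is orthogonal to every local function,

$$
\|H-\widehat\psi_r\|^2=b+m(r),\qquad
\langle H-\widehat\psi_r,\ \psi-\widehat\psi_r\rangle=m(r).
$$

Regressing on this variable lowers the estimation error by $m(r)^2/(m(r)+b)$. The chain rule gives

$$
I(Y;O\mid\mathcal G)=I(\psi;O\mid\mathcal G)-I(\psi;O\mid Y,\mathcal G).
$$

Apply (8) to both terms, and then use (12) and $d\sigma=-m\,dr$:

$$
2I(Y;O\mid\mathcal G)\ge\int_0^T\frac{m(r)^2}{m(r)+b}\,dr
\ge\int_0^s\frac{\rho_ie^\sigma}{\rho_ie^\sigma+b}\,d\sigma
=\log\frac{\rho_ie^s+b}{\rho_i+b}.
$$

The last expression decreases in $b$. At $b=1-\rho_ie^s$ it equals $f_i(s)$. □

*Proof of Theorem 6.* Fix a seed and answer every query by Lemma 7. For the final field $\mathcal G$, put

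$$
\tau=2I(Y;\mathcal G),\qquad S_i=2I(U_i;\mathcal G).
$$

An observation created for another expert adds no information about $U_i$. Summing (11) and using (7) therefore gives

$$
\tau\ge\sum_i\mu_iS_i-\kappa L.
$$

Apply (10) conditional on $\mathcal G$ and average. Since $Y$ and the $U_i$ are standard Gaussians, this gives $\tau\le\sum_ix_iS_i$. Hence

$$
\Big(\sum_i\mu_i\Big)\tau\le\sum_i\mu_iS_i\le\tau+\kappa L.
$$

By (7), $\tau\le\Gamma L$. Gaussian laws maximize entropy at fixed variance, so every decoder has risk at least $(2\pi e)^{-1}e^{2h(Y\mid\mathcal G)}=e^{-\tau}$. The prior is the same for all seeds. □

**Corollary 8 (Nonlinear targets save less than one sweep).** *Suppose $\rho_i=\rho<1/n$. Let $z\in(0,1)$ be the unique positive solution of $z^n=\rho(1+z+\dots+z^{n-1})$. Then*

$$
z^L\le\mathcal R_L^{\rm all}\le\mathcal R_L^{\rm lin}\le z^{L-n+1}.
$$

*In particular, $\mathcal R_{L+n-1}^{\rm lin}\le\mathcal R_L^{\rm all}$.*

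*Proof.* The equation is $\rho\sum_{j=1}^nz^{-j}=1$, which has one positive root. The function $sf_i'(s)-f_i(s)$ strictly increases, so equal precisions give equal $s_i$ in (6). Thus $s_i=n\Gamma$ and $f_i(n\Gamma)=\Gamma$, which rearranges to $z=e^{-\Gamma}$. The bound $v_t\le z^{t-n+1}$ is immediate for $t<n$, and (4) extends it to all $t$. □

## 5 ALLOCATING AND ORDERING QUERIES

The solution of (6) suggests querying expert $i$ whenever the risk has fallen by a further factor $e^{s_i}$. Shortening these periods makes them compatible with one another.

**Theorem 9 (A schedule near the lower bound).** *Suppose $\mathcal E<1$ and each precision value is shared by at least $k\ge1$ experts. For $L\ge n$, a deterministic residual schedule gives*

$$
e^{-\Gamma L}\le\mathcal R_L^{\rm all}\le\mathcal R_L^{\rm lin}
\le\exp\Big(1-\frac{k}{k+1}\Gamma(L-n)\Big).
$$

*Proof.* Begin with one full sweep. Since $|M_ix|\le(1+\rho_i)|x|$, the total stays below $e$ during this sweep. Afterwards $x_i\le e\rho_i$ for every $i$.

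Consider a group of $g\ge k$ experts with the same $\rho_i$, and hence the same $s_i$. Put $\Delta=s_i/(g+1)$. Assign the times $\Delta,2\Delta,\dots$ cyclically to its members. Merge the groups' lists in time order, breaking ties arbitrarily.

We claim that $|x|\le e^{1-\theta}$ just before any query scheduled at time $\theta$. Regard the group's initial queries as occurring at times $0,-\Delta,\dots,-(g-1)\Delta$. Its $j$th most recent query occurred no earlier than $\theta-j\Delta$. By induction, the group contributes at most

$$
e^{1-\theta}\rho_i\sum_{j=1}^ge^{j\Delta}
\le e^{1-\theta}g\rho_i\frac{e^{s_i}-1}{s_i}
\le e^{1-\theta}g\frac{f_i(s_i)}{s_i}.
$$

For the first inequality, convexity bounds the mean of the $g$ exponentials by the mean over $[\Delta/2,s_i-\Delta/2]$, and then by the mean over $[0,s_i]$. The second uses $-\log(1-a)\ge a$. Summing over groups and using (6) proves the claim.

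At most $\theta(k+1)/(k\Gamma)$ queries have times in $(0,\theta]$. After $L-n$ of them, the next time is therefore at least $k\Gamma(L-n)/(k+1)$. Lemma 1 completes the proof. □

For two experts, the optimal linear allocation can be described more closely.

**Theorem 10 (A staircase of optimal query shares).** *Let $n=2$ and $\rho_1+\rho_2<1$. There are $\lambda\in(0,1)$ and $\omega\in[0,1]$ with the following properties.*

1. *For every $L$, $\lambda^L\le\mathcal R_L^{\rm lin}\le\lambda^L/\rho_*$. One infinite deterministic residual schedule has risk $O(\lambda^L)$.*
2. *If deterministic $L$-query protocols with linear targets have worst-case risk $\lambda^{L+o(L)}$, their share of queries to expert 1 tends to $\omega$.*
3. *Fix $\rho_1<1/2$. On $0<\rho_2\le\rho_1$, the share $\omega$ is continuous and takes every value in $[1/2,1)$. It is locally constant on a dense open set, and takes each rational value in $(1/2,1)$ on a nontrivial interval.*

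*Proof idea.* The optimal rule compares the two energy entries with a threshold. The resulting map preserves cyclic order, which forces a unique query share. Each rational cycle leaves a gap in which the threshold can move without changing that share. Appendix A gives the complete proof. □

Small changes in precision can thus leave the optimal share exactly unchanged. At the uncountably many precisions where the share is irrational, no periodic sweep attains the optimal exponent.

## 6 CONCLUSION

When error scales with the whole target, recovery requires the experts' squared relative errors to sum to less than one. Residual queries are exactly minimax among linear targets. For equally precise experts, arbitrary nonlinear targets save less than one sweep. For unequal precisions, Theorem 9 determines the nonlinear exponent within a factor of two, and Corollary 5 identifies it with the linear exponent near the threshold. Whether the two exponents always agree remains open. Our results assume independent additive signals and an expert order fixed before the reports are observed.

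## REFERENCES

Anonymous. Learning to correct overlapping forecasts: Accuracy, queries, and local errors. Submission to ICLR 2027, 2026.

Amotz Bar-Noy, Randeep Bhatia, Joseph Naor, and Baruch Schieber. Minimizing service and operation costs of periodic scheduling. *Mathematics of Operations Research*, 27(3):518–544, 2002.

MohammadHossein Bateni, Zahra Hadizadeh, MohammadTaghi Hajiaghayi, Mahdi JafariRaviz, and Shayan Taherijam. Optimal rates for agentic networked information aggregation. arXiv:2609.05318, 2026.

Thierry Bousch and Jean Mairesse. Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture. *Journal of the American Mathematical Society*, 15(1):77–111, 2002.

Amir Dembo, Abram Kagan, and Lawrence Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7(2):343–350, 2001.

Yuval Filmus, Shay Moran, and Elizaveta Nesterova. Optimal reconstruction from linear queries. arXiv:2605.19625, 2026.

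Rafael Frongillo, Mary Monroe, Eric Neyman, and Bo Waggoner. Robust forecast aggregation via additional queries. arXiv:2512.05271, 2025.

Nicola Guglielmi and Vladimir Protasov. Exact computation of joint spectral characteristics of linear operators. *Foundations of Computational Mathematics*, 13:37–97, 2013.

Dongning Guo, Shlomo Shamai, and Sergio Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Transactions on Information Theory*, 51(4):1261–1282, 2005.

Dongning Guo, Yihong Wu, Shlomo Shamai, and Sergio Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57(4):2371–2385, 2011.

Victor Kozyakin. A dynamical systems construction of a counterexample to the finiteness conjecture. In *IEEE Conference on Decision and Control*, 2005.

Elliott Lieb. Proof of an entropy conjecture of Wehrl. *Communications in Mathematical Physics*, 62:35–41, 1978.

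Eric Neyman and Tim Roughgarden. Are you smarter than a random expert? The robust aggregation of substitutable signals. In *ACM Conference on Economics and Computation*, 2022.

Yasutada Oohama. The rate-distortion function for the quadratic Gaussian CEO problem. *IEEE Transactions on Information Theory*, 44(3):1057–1070, 1998.

## A THE TWO-EXPERT STAIRCASE

The proof of Theorem 10 follows the value-function and circle-map approach of Bousch & Mairesse (2002) and Kozyakin (2005). Concave value functions of this kind are called antinorms (Guglielmi & Protasov, 2013). We include every step because changing a precision changes both the maps and their contraction factors.

### A.1 A VALUE FUNCTION

Write $\boldsymbol\rho=(\rho_1,\rho_2)$ and use the coordinates $y=x-\boldsymbol\rho|x|$. The cone $\mathcal K$ becomes $\mathbb R_+^2$, with $|y|=(1-\mathcal E)|x|$. The energy maps become

$$
B_1=\begin{pmatrix}\rho_1&0\\ \rho_2&1\end{pmatrix},\qquad
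B_2=\begin{pmatrix}1&\rho_1\\0&\rho_2\end{pmatrix}.
$$

They satisfy $\mathcal E|y|\le|B_iy|\le|y|$.

Let $\phi_L(y)$ be the minimum of $|B_wy|$ over words of length $L$. Let $\alpha_L$ and $\bar\alpha_L$ be its minimum and maximum on $|y|=1$. The first sequence is supermultiplicative and the second is submultiplicative. By (5),

$$
\bar\alpha_L\le\mathcal R_L^{\rm lin}\le\alpha_L/\rho_* .
$$

They therefore have a common exponential rate $\lambda>0$, with $\alpha_L\le\lambda^L\le\bar\alpha_L$. Theorem 9 gives $\lambda<1$. This proves the bounds in part 1.

For $c\in\mathbb R_+^2$, define the slacks $d_j(c)=c_j-\boldsymbol\rho\cdot c$. Let $\mathcal C$ be the cone on which both are nonnegative. The map $B_i^\top$ replaces $d_i$ by $\rho_id_i$ and adds $\rho_id_i$ to the other slack, so it preserves $\mathcal C$. A nonzero $c\in\mathcal C$ has at least one positive slack, since $\mathcal E<1$. Applying a word containing both letters makes both slacks positive.

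Call $\phi$ a *value function* if

$$
\phi(y)=\min_{c\in K}c\cdot y,\qquad \min_i\phi(B_iy)=\lambda\phi(y) \tag{13}
$$

for a nonempty compact set $K\subset\mathcal C\setminus\{0\}$.

The function $\phi=\liminf_L\lambda^{-L}\phi_L$ is an example. The second identity follows from $\phi_{L+1}=\min_i\phi_L\circ B_i$. For the first, note that

$$
\rho_*|y|\le\lambda^{-L}\phi_L(y)\le|y|/\rho_*,
\qquad \min_jc_j\ge\rho_*\max_jc_j\quad(c\in\mathcal C).
$$

Thus the vectors $\lambda^{-L}B_w^\top\mathbf 1\in\mathcal C$ that attain a minimum lie in $[\rho_*,\rho_*^{-2}]^2$. Take $K$ to be their set of limit points as $L\to\infty$.

A query is *greedy* if it attains the second minimum in (13). Along a greedy word, $|B_wy|=O(\lambda^L)$. The domination used in (5), together with Lemma 1, proves the rest of part 1.

### A.2 GREEDY QUERIES FOLLOW A THRESHOLD

Fix any value function. Every infinite greedy trajectory uses both letters, because $B_i^ty$ stays away from zero when $y\ne0$.

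Given $y\ne0$, choose a greedy word $w$ of some length $k$ containing both letters. Let $c_0\in K$ attain the minimum at $B_wy$. Then $c=\lambda^{-k}B_w^\top c_0$ satisfies $c\cdot v\ge\phi(v)$ for all $v\ge0$, with equality at $y$. Thus $\phi$ has a supporting vector with positive slacks at every nonzero point.

Put $y(u)=(u,1-u)$ and $G(u)=\phi(B_1y(u))-\phi(B_2y(u))$. For $u<u'$, take such supporting vectors $c$ at $B_1y(u)$ and $c'$ at $B_2y(u')$. They give

$$
G(u')-G(u)\le-(u'-u)\big(d_2(c)+d_1(c')\big)<0 .
$$

Also $G(0)>0>G(1)$, because $B_1$ fixes $y(0)$, $B_2$ fixes $y(1)$, and $\lambda<1$. Hence there is a threshold $\theta\in(0,1)$ such that query 1 is greedy exactly when $u\ge\theta$, and query 2 exactly when $u\le\theta$.

On the coordinate $u=y_1/|y|$, the matrices act by increasing bijections

$$
T_1:[0,1]\to[0,\beta],\qquad T_2:[0,1]\to[\beta,1],\qquad \beta=\rho_1/\mathcal E .
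$$

**Comparison of trajectories.** Consider two threshold trajectories in $(0,1)$. Give each a counter $N$ that increases at every query to expert 1, and order the pairs $(N,u)$ lexicographically. If one is strictly ahead and its threshold is no larger, it stays strictly ahead.

Indeed, when the counters agree, the trailing trajectory can query expert 1 only if the leader does too. A lead in the counter can disappear only when the trailing trajectory applies $T_1$ and the leader applies $T_2$. Their new positions then lie below and above $\beta$, respectively.

### A.3 THE OPTIMAL SHARE AND ITS CONTINUITY

Give either of two interior greedy trajectories a head start of one in its counter. The comparison shows that their query counts differ by at most one. A greedy step from an endpoint leads to the interior. Hence any two greedy words of equal length have counts differing by at most two.

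The largest such count is subadditive in the length, and the smallest is superadditive. There is therefore an $\omega$ such that every greedy word of length $k$ has count within two of $k\omega$.

For a word of length $L$, define its loss from $y$ by

$$
D(w,y)=\log\frac{\phi(B_wy)}{\lambda^L\phi(y)}\ge0 .
$$

Losses add along a trajectory. By compactness, there is $\varepsilon_k>0$ such that every length-$k$ word that is greedy from no starting point has loss at least $\varepsilon_k$ from every starting point. Splitting $w$ into blocks of length $k$ gives

$$
|N(w)-\omega L|\le\frac{2L}{k}+k+\frac{k}{\varepsilon_k}D(w,y), \tag{14}
$$

where $N(w)$ counts queries to expert 1.

A deterministic linear protocol with order $w$ has worst-case risk at least $|B_wy|/|y|$, by Lemma 2 started in $\mathcal K$. Attaining the exponent forces $D(w,y)=o(L)$. Letting $L$ and then $k$ grow in (14) proves part 2. It also shows that $\omega$ does not depend on the chosen value function.

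Suppose the precisions change by factors in $[e^{-\epsilon},e^\epsilon]$. The matrix entries, and hence $\lambda$, change by factors in the same range. A greedy word for the new precisions has loss at most $2\epsilon L+O(1)$ for the old ones. By (14), the shares differ by at most $2/k+2k\epsilon/\varepsilon_k$. Thus $\lambda$ and $\omega$ are continuous.

Symmetry gives $\omega=1/2$ at $\rho_2=\rho_1$. The upper-left entry of $B_w$ is at least $\rho_1^{N(w)}$, so $\lambda\ge\rho_1^\omega$. On the other hand, $\lambda^{k+1}$ is at most the spectral radius of $B_2B_1^k$, which tends to $\rho_1^k$ as $\rho_2\to0$. Since $k$ is arbitrary, $\omega\to1$. Continuity shows that every value in $[1/2,1)$ occurs.

### A.4 RATIONAL SHARES PERSIST ON INTERVALS

Fix a reduced fraction $p/q\in(0,1)$. On $\{0,\dots,q-1\}$, move from $j$ to $j+p\bmod q$, using letter 2 if $j<q-p$ and letter 1 otherwise. The matrix product around this cycle is positive. Its Perron vector determines points $u_j\in(0,1)$, continuous in the precisions, such that the prescribed map sends $u_j$ to $u_{j+p\bmod q}$.

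These points are strictly increasing. First,

$$
u_{p-1}=T_1u_{q-1}<\beta<T_2u_0=u_p .
$$

Next, for $1\le j<q$ with $j\ne q-p$, the points $u_{j-1}$ and $u_j$ use the same letter. Their strict order passes to the pair indexed by $j+p\bmod q$. Starting from $j=p$ reaches every nonzero residue.

Put $a=u_{q-p-1}$ and $b=u_{q-p}$. The cycle follows every threshold in $[a,b]$. The comparison in A.2 gives

$$
\omega<p/q\ \Longrightarrow\ \theta>b,\qquad
\omega>p/q\ \Longrightarrow\ \theta<a. \tag{15}
$$

Let $J$ be an interval of values of $\rho_2$ on which $\omega$ takes values on both sides of $p/q$. Suppose that $\{\omega=p/q\}$ has empty interior in $J$. The closures of $\{\omega<p/q\}$ and $\{\omega>p/q\}$ then cover $J$, so they meet at some parameter.

Approach this parameter through each set. The compact sets $K$ constructed in A.1 are uniformly bounded and bounded away from zero, so they have Hausdorff-convergent subsequences. By continuity of $\lambda$, their limits define value functions $\phi^+$ and $\phi^-$ at the same parameter. By (15), their thresholds satisfy

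$$
\theta^-\le a<b\le\theta^+. \tag{16}
$$

A trajectory that is greedy for both functions uses letter 2 on $[0,a]$, uses letter 1 on $[b,1]$, and never enters $(a,b)$. Such a trajectory must lie on the cycle. To see this, let $I_j=(u_{j-1},u_j)$ for $1\le j<q$, and let $I_0=[0,u_0)\cup(u_{q-1},1]$. The prescribed letters send $I_j$ into $I_{j+p\bmod q}$ until the trajectory reaches $I_{q-p}=(a,b)$.

Now let $y$ maximize $\phi^+/\phi^-$, with maximum $C$, and take a query $i$ that is greedy for $\phi^-$. Then

$$
\lambda\phi^+(y)\le\phi^+(B_iy)\le C\phi^-(B_iy)=\lambda\phi^+(y).
$$

This query is greedy for both functions and leads to another maximizer. Iterating shows that the ratio is maximal on the whole cycle. Exchanging the functions shows that it is also minimal there. The ratio is therefore constant, so the thresholds agree, contradicting (16).

Thus $\omega=p/q$ on a subinterval of $J$. This applies to every rational in $(1/2,1)$. It also shows that every interval on which $\omega$ is nonconstant contains an interval on which it is constant, completing part 3. □
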